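# Refutation of Affine Loop Programs by a Bounded Number of Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A scientific law has a short form, but its constants may be arbitrarily large. Miyahara constructed refutably inferable spaces of such hypotheses from loop programs without nesting, which cannot multiply two inputs. We study *affine loop programs*, in which each loop repeats an affine map with natural coefficients as often as an input or an earlier result prescribes. They compute polynomials and linear recurrences with natural coefficients, and all compositions of these.

Fix the size and the arity of the programs, without counting their constants. We show that there is a computable number $B$ such that every set of exact observations, however incomplete, has a subset of at most $B$ observations that excludes the same hypotheses. A machine can therefore explain or refute any stream of observations after abandoning at most $B$ hypotheses. The proofs give two uniform bounds for exponential equations whose bases lie in a torsion-free group. One concerns descending chains of zero sets. The other, for bases in a number field of bounded degree, concerns isolated integer solutions of systems. It yields a uniform Skolem–Mahler–Lech theorem for nested integer recurrences.

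## 1. Introduction

A discovery system should be able to report that its hypothesis space is wrong. Mukouchi and Arikawa [MA95] formalized this demand as refutable inference. Miyahara [Miy95] carried it over to functions, with laws such as $F=ma$ in view. He showed that the functions computed by unnested loop programs [MR67] are not refutably inferable as a whole, and he divided them into slices in which additive and multiplicative constants are unrestricted. His procedure rests on a theorem of Tsichritzis [Tsi70]: such a function is determined by its values on a cube whose size does not depend on those constants.

Two limitations remain. The functions are piecewise linear, so $F=ma$ is not among them. Also, the procedure waits until it has seen the entire cube, and an observer who cannot choose the inputs may never see it. Lange and Watson [LW94] studied incomplete data in the abstract setting. We ask whether a concrete programming system with multiplication and repeated exponential growth can be refuted by boundedly many observations, wherever they are made and however large the constants are.

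We answer this positively for affine loop programs, whose power lies between nesting depths one and two. For programs of size $s$ with $n$ inputs there is a computable $B=B(s,n)$ with the following properties.

- Any data that no program explains contain at most $B$ facts that no program explains.
- On any stream of facts, a machine finds an explanation or refutes the space, abandoning at most $B$ hypotheses.
- The values on $\{0,\dots,B-1\}^n$ determine the function.
- For $n=1$, fixed arithmetic progressions cover all but finitely many inputs, and on each of them *any* $B+1$ values determine the function.

Finite-dimensional linear spaces of functions satisfy bounds of the first two kinds by linear algebra; see [GKNS21] for their learning dimensions. Our functions lie in no such space. Khovanskii's theory [Kho91] gives uniform bounds for real exponentials, but our loops can have nonreal eigenvalues, and the real interpolations of their outputs then oscillate.

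The closest earlier results come from number theory. Schlickewei [Sch96] bounded the number of zeros of a nondegenerate rational linear recurrence in terms of its order, and Schmidt [Sch99] did so for complex recurrences. For several variables, Laurent [Lau89] proved a finiteness theorem for nondegenerate solutions under an independence condition on the bases. Schlickewei and Schmidt [SS00] made it quantitative. These theorems concern exponents that are linear in the unknowns, whereas our exponents are themselves values of recurrences. We use [SS00] and the unit equation theorem [ESS02] as tools. Theorems 2–5 below are, to our knowledge, new.

Section 2 gives the framework. Section 3 defines the programs and derives their closed forms. Section 4 proves the bounds for exponential equations. Section 5 applies them to refutable inference and shows that the result fails for general programs of depth two.

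## 2. Refutable Inference from Arbitrary Observations

Let $\mathbb N=\{0,1,2,\dots\}$. For a set $S$ of programs, $\mathcal FS$ is the set of functions they compute. For a class $C$ of functions, $C|_n$ is the set of its $n$-ary members.

**Definition 1.** An $n$-ary *fact* is a pair $(x,y)\in\mathbb N^n\times\mathbb N$. A function $f$ *explains* it if $f(x)=y$. A *basis* of a set $S$ of facts for a class $C$ is a subset $S_0\subseteq S$ such that every $f\in C$ explaining $S_0$ explains $S$.

In particular, if no member of $C$ explains $S$, then no member explains its basis.

**Definition 2.** A *refutably inductive inference machine* (RIIM) reads an infinite sequence of facts of one arity and outputs programs. It may also output "refute" and stop.

It *refutably infers $C$ from arbitrary observations* if the following holds for every such sequence. When some member of $C$ explains all the facts, the machine converges to a program for such a member. Otherwise it outputs "refute".

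It *refutably infers* $C$ [MA95, Miy95] if this holds for the sequences that list the whole graph of a total function. The inference is *finite* if at most one program is output.

**Definition 3.** (After [Miy95].) Let $C_*$ be a class that is not refutably inferable. An increasing sequence $C(1),C(2),\dots$ of refutably inferable classes with union $C_*$ is a *rich series slicing* $C_*$ if $C(1)|_n$ and every $(C(s+1)\setminus C(s))|_n$ are infinite for all $n\ge1$.

**Definition 4.** A *chain* of length $L$ in a family of complex-valued functions consists of points $x_1,\dots,x_L$ and members $\varphi_1,\dots,\varphi_L$ such that
$$\varphi_j(x_i)=0\quad(i<j),\qquad \varphi_j(x_j)\ne0 .$$

Chain conditions of this kind appear in model theory [PS84] and in the eluder dimension [RV13]. We use them through the following standard argument.

**Lemma 1.** Let $C$ be a class of $n$-ary functions such that $\{f-g\mid f,g\in C\}$ has no chain of length $B$.

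(1) Let $(x_1,y_1),\dots,(x_L,y_L)$ be facts. Suppose that for each $j$ some $f_j\in C$ explains the first $j-1$ of them but not the $j$-th. Then $L\le B$.

(2) Every set of $n$-ary facts has a basis for $C$ with at most $B$ elements.

*Proof.* (1) The points $x_j$ and the functions $f_j-f_L$, for $j<L$, form a chain of length $L-1$.

(2) Start with the empty subset. While some member of $C$ explains the current subset but not the whole set, add a fact that this member fails to explain. By (1), at most $B$ facts are added. □

## 3. Affine Loop Programs and Nested Exponential Polynomials

**Definition 5.** An *affine loop program* has a vector $\mathbf X=(X_1,\dots,X_v)$ of variables ranging over $\mathbb N$. The first $n$ hold the inputs, the others start at $0$, and one variable is designated as the output. The program is a sequence of statements of the two forms

$$\mathbf X:=A\mathbf X+b,\qquad\qquad \mathtt{LOOP}\ X_j\quad \mathbf X:=A\mathbf X+b\quad\mathtt{END},$$

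where $A\in\mathbb N^{v\times v}$ and $b\in\mathbb N^v$ may differ from statement to statement. The number of repetitions is the value of $X_j$ on entry.

The entries of the matrices and vectors are the *constants*. Erasing them leaves the *shape*. $\mathit{Aff}(s)$ is the set of programs with at most $s$ statements and at most $s$ variables besides the inputs, and $\mathit{Aff}=\bigcup_{s\ge1}\mathit{Aff}(s)$.

**Example 1.** The following program computes $c^{F_{xy}}$, where $F_m$ is the $m$-th Fibonacci number. Its shape does not depend on $c$.

```
INPUT X,Y;
(V,W) := (1,1);
LOOP X  Z := Z+Y  END;
LOOP Z  (U,V) := (V,U+V)  END;
LOOP U  W := cW  END;
OUTPUT W
```

Let $\mathit{Loop}(h)$ denote the Meyer–Ritchie programs of nesting depth at most $h$. A loop-free sequence of their instructions is an affine map, and every affine map over $\mathbb N$ can be executed by unnested loops. Hence
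$$\mathcal F\mathit{Loop}(1)\subseteq\mathcal F\mathit{Aff}\subseteq\mathcal F\mathit{Loop}(2).$$
By appending a coordinate $1$ to $\mathbf X$, we regard each affine map as a square matrix of order at most $n+s+1$.

For $M\ge1$, write $a\sim_M b$ if $a=b$, or if $a,b\ge M$ and $a\equiv b\pmod M$. This is a congruence of the semiring $\mathbb N$ with $2M$ classes. If $M$ divides $M'$, then $\sim_{M'}$ refines $\sim_M$. An *$M$-cell* of $\mathbb N^n$ is a product of $n$ classes.

**Lemma 2.** (1) From $s,n,M$ one can compute a multiple $M'$ of $M$ with the following property. Suppose that two $n$-ary programs in $\mathit{Aff}(s)$ have the same shape, and that their corresponding constants and inputs are $\sim_{M'}$-equivalent. Then their corresponding variables are $\sim_M$-equivalent before and after every statement.

(2) Given $s$ and a finite set of $n$-ary facts, one can find a program in $\mathit{Aff}(s)$ explaining them, or determine that there is none.

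*Proof.* (1) Put $k=n+s+1$, $M_0=M$ and $M_{j+1}=((2M_j)^{k^2})!$. In a monoid with at most $K$ elements, $a^t$ depends only on $a$ and the $\sim_{K!}$-class of $t$. Apply this to matrices over $\mathbb N/{\sim_{M_j}}$. If constants and variables are $\sim_{M_{j+1}}$-equivalent before a statement, then the variables are $\sim_{M_j}$-equivalent after it. Since $M_j$ divides $M_{j+1}$, we may take $M'=M_s$.

(2) Choose $M$ larger than every output in the facts. By (1), a program that explains the facts still does so after each constant is replaced by an equivalent number below $2M'$. There are finitely many shapes, so a finite search suffices. □

For $\alpha\in(\mathbb C^\times)^m$ and $t\in\mathbb Z^m$, put $\alpha^t=\alpha_1^{t_1}\cdots\alpha_m^{t_m}$. From now on, *bounded* means bounded by a computable function of the size parameters in the statement being proved. A bound never depends on coefficients or on the choice of bases.

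**Definition 6.** Fix a set $D\subseteq\mathbb Z^n$ and a torsion-free subgroup $G$ of $\mathbb C^\times$. The families $\mathcal E(h,N)$ of *nested exponential polynomials* on $D$ over $G$ are defined as follows.

(1) $\mathcal E(0,N)$ consists of the complex polynomials of degree at most $N$.

(2) $\mathcal E(h+1,N)$ consists of the functions
$$\sum_{k=1}^N P_k(x)\,\alpha_k^{\,t(x)},$$
where $P_k\in\mathcal E(0,N)$, $\alpha_k\in G^N$, and the $N$ components of $t$ belong to $\mathcal E(h,N)$ and take integer values on $D$.

These families increase with $h$ and $N$. We often use the following *closure property*: a polynomial of bounded degree in boundedly many members of $\mathcal E(h,N)$ belongs to $\mathcal E(h,N')$ with $N'$ bounded. To see this, concatenate the tuples $t$, pad the bases with $1$, and multiply out.

One torsion-free group serves for all programs. Embed $\overline{\mathbb Q}\subset\mathbb C$ in $\overline{\mathbb Q}_2$, let $\mathcal O$ be the valuation ring, and put
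$$G_2=\overline{\mathbb Q}\cap2^{\mathbb Z}(1+4\mathcal O),\qquad w(k)=k!\,(4^k)! .$$
The group $G_2$ is torsion-free, because $v_2(\zeta-1)\le1$ for every root of unity $\zeta\neq1$. If $\lambda\ne0$ has degree at most $k$, then $\lambda^{k!}$ is a power of $2$ times a unit of $\mathbb Q_2(\lambda)$. The integers of that field have at most $4^k$ residues modulo $4$. Hence $\lambda^{w(k)}\in G_2$.

**Lemma 3.** Work over $G_2$.

(1) Let $A$ be an integer matrix of order at most $k$, and let $w$ be a multiple of $w(k)$. Let $t\in\mathcal E(h,N)$ take all its values in one $\sim_w$-class. Then the entries of $A^{t(x)}$ belong to $\mathcal E(h+1,N')$, with $N'$ bounded in terms of $k,N$. The new bases lie in the splitting field of $A$.

(2) From $s,n$ one can compute $M,N,d$ such that every function in $\mathcal F\mathit{Aff}(s)|_n$ belongs to $\mathcal E(s,N)$ on every $M$-cell, with all its bases in a number field of degree at most $d$.

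*Proof.* (1) If $t$ is constant, so is $A^t$. Otherwise $t=r+wu$, where $r$ is constant, $u$ is integer-valued, and $t\ge w\ge k$. The Jordan form gives
$$A^t=\sum_{\lambda\ne0}Q_\lambda(t)\,\lambda^r\,(\lambda^w)^u .$$
Here $\lambda$ runs over the nonzero eigenvalues, and $Q_\lambda$ is a matrix of polynomials of degree less than $k$. Since $\lambda^w\in G_2$, the closure property applies.

(2) Let $k=n+s+1$, and let $M$ be the modulus that Lemma 2(1) provides for $w(k)$. On an $M$-cell, each loop count of a given program stays in one $\sim_{w(k)}$-class. Apply (1) and the closure property to the statements in turn. All eigenvalues together generate a field of degree at most $(k!)^s$. □

We collect the published results that we need. A vanishing sum is *minimal* if none of its nonempty proper subsums vanishes.

**Theorem 1.** (i) [ESS02, Theorem 1.1] Let $\Gamma\subseteq(\mathbb C^\times)^q$ be a group of rank $r$, and let $a_1,\dots,a_q\in\mathbb C^\times$. The equation $a_1y_1+\dots+a_qy_q=1$ has at most $\exp((6q)^{3q}(r+1))$ solutions $y\in\Gamma$ at which no nonempty subsum of the left side vanishes.

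(ii) [SS00, Theorem 1] Let $K$ be a number field of degree $d$. Consider finitely many equations
$$\sum_kP_{lk}(t)\,\alpha_{lk}^{\,t}=0,$$
with nonzero $P_{lk}\in K[t_1,\dots,t_m]$ and $\alpha_{lk}\in(K^\times)^m$. Suppose that only $z=0$ in $\mathbb Z^m$ satisfies $\alpha_{lk}^z=\alpha_{lk'}^z$ for all $l,k,k'$. Then at most $2^{35b^3}d^{6b^2}$ points $t\in\mathbb Z^m$ make every equation a minimal vanishing sum, where $b=\max\bigl(m,\sum_{l,k}\binom{m+\deg P_{lk}}{m}\bigr)$.

(iii) [Hei83] Define the degree of a complex affine algebraic set as the sum of the degrees of its irreducible components. Then $\deg(V\cap W)\le\deg V\deg W$. The closure of a linear image of $V$ has degree at most $\deg V$, and $V$ is defined by polynomials of degree at most $\deg V$.

If every equation has at least two terms, (ii) also holds for polynomials with complex coefficients. Indeed, take finitely many solutions. Since $K$ is infinite, some $K$-linear map $\mathbb C\to K$ is nonzero on all their nonzero subsums. Applying it to the coefficients gives a system over $K$ in which these solutions still yield minimal vanishing sums.

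## 4. Nested Exponential Equations Have Bounds Independent of Their Constants

We begin with a familiar consequence of Theorem 1(i).

**Lemma 4.** (1) Let $\Gamma\subseteq(\mathbb C^\times)^q$ be a group of rank at most $m$, and let $H\subseteq(\mathbb C^\times)^q$ be defined by $\sum b_ky_k=0$. Then $\Gamma\cap H$ is covered by boundedly many subsets of $H$, each defined by equations of the form $y_k=cy_l$.

(2) Let $G\subseteq\mathbb C^\times$ be a torsion-free group, $\beta_1,\dots,\beta_q\in G^m$ and $b_1,\dots,b_q\in\mathbb C$. Then $\sum b_k\beta_k^z$ has the same zeros in $\mathbb Z^m$ as some polynomial of bounded degree.

Both bounds depend only on $q$ and $m$.

*Proof.* (1) Ignore the terms with $b_k=0$. At a point of $\Gamma\cap H$, split the sum into minimal vanishing subsums. Divide each subsum by one of its terms. By Theorem 1(i), the ratios $y_k/y_l$ within it have boundedly many possible values. Fixing the partition and these ratios defines a subset of $H$.

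(2) Apply (1) to the group of the points $(\beta_k^z)_k$. The zeros form a union of boundedly many cosets of subgroups of $\mathbb Z^m$, each subgroup being defined by conditions $\beta_k^z=\beta_l^z$. The quotient by such a subgroup embeds in a power of $G$, so it is torsion-free.

Each coset is therefore the set of all integer points of a rational affine subspace. It is the integer zero set of a sum of squares of affine forms. Take the product of these quadratic polynomials. □

Thus an equation with constant coefficients loses one level of nesting. To reach such equations we eliminate the polynomial coefficients by taking minors. Determinants serve related purposes in [Sch96, SS00] and in the equationality proofs of [MZ20].

**Theorem 2.** For every $D\subseteq\mathbb Z^n$ and every torsion-free group $G\subseteq\mathbb C^\times$, the length of a chain in $\mathcal E(h,N)$ is bounded in terms of $n,h,N$ alone.

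*Proof.* Let $\mu(x)\in\mathbb C^R$ list the $R=\binom{n+N}{n}$ monomials of degree at most $N$. The functions in a chain are linearly independent, so $R$ is a bound for $h=0$.

Assume the theorem for $h$ and all $N$. Let $(x_j,\varphi_j)_{j\le L}$ be a chain in $\mathcal E(h+1,N)$. Collecting monomials, write
$$\varphi_j(x)=\mu(x)\cdot v_j(x),\qquad v_j(x)=\sum_{k=1}^Na_{jk}\,\alpha_{jk}^{\,t_j(x)},\qquad a_{jk}\in\mathbb C^R .$$
Let $V_i$ be the span of the vectors $v_j(x_i)$ with $j>i$. The linear form given by $\mu(x_i)$ vanishes on $V_i$ but not on $v_i(x_i)$. Hence $v_i(x_i)\notin V_i$, and $\dim V_i<R$. So there are an $r<R$ and a set $I$ of at least $L/R$ indices such that $\dim V_i=r$ for all $i\in I$.

For each $i\in I$, choose $j_1,\dots,j_r>i$ such that the vectors $v_{j_a}(x_i)$ form a basis of $V_i$. The matrix with rows
$$v_i(x),\ v_{j_1}(x),\ \dots,\ v_{j_r}(x)$$
has rank $r+1$ at $x_i$. Choose a minor $\Delta_i(x)$ of order $r+1$ with $\Delta_i(x_i)\ne0$.

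If $i'\in I$ and $i'<i$, then at $x_{i'}$ all these rows lie in $V_{i'}$, which has dimension $r$. So $\Delta_i(x_{i'})=0$. Thus $(x_i,\Delta_i)_{i\in I}$ is a chain.

By multilinearity, $\Delta_i(x)$ is a sum of at most $N^R$ terms $b\,\beta^{u_i(x)}$. Here $b$ is constant, the entries of $\beta$ lie in $G$, and $u_i$ is the concatenation of the tuples $t_i,t_{j_1},\dots,t_{j_r}$. Lemma 4(2) gives a polynomial $Q_i$ of bounded degree such that, on $D$,
$$\Delta_i(x)=0\iff Q_i(u_i(x))=0 .$$
By the closure property, $Q_i\circ u_i\in\mathcal E(h,N')$ with $N'$ bounded. These functions form a chain of length $|I|$. The induction hypothesis bounds $|I|$, and $L\le R|I|$. □

The assumption on $G$ is needed. If $\zeta_j$ is a root of unity of order $2^{L-j+1}$, then the points $2^{L-j}$ and the functions $\zeta_j^x-1$ form a chain of length $L$.

We next count solutions, beginning with systems in which the exponentials determine each unknown up to finitely many choices.

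**Lemma 5.** Let $K$ be a number field of degree at most $d$, and let $G\subseteq K^\times$ be a torsion-free group. For $l=1,\dots,m$, let
$$R_l(Z,t)=\sum_{k=1}^Np_{lk}(Z)\,\beta_{lk}^{\,t},$$
where $p_{lk}\in\mathbb C[Z]$ has degree at most $N$ and $\beta_{lk}\in G^m$. Call $t\in\mathbb Z^m$ *pinned* if, for every $l$, the polynomial $R_l(Z,t)\in\mathbb C[Z]$ is nonzero and has the root $t_l$. Then the number of pinned points is bounded in terms of $m,N,d$.

*Proof.* We use induction on $m$. For $m=0$ there is only one point.

At a pinned point, split $R_l(t_l,t)$ into minimal vanishing subsums. At least one of the corresponding partial sums of $R_l(Z,t)$ is a nonzero polynomial in $Z$. There are at most $2^{Nm}$ ways to select one partial sum for each $l$, and we treat each selection separately. So we may count only pinned points at which every $R_l(t_l,t)$ is a minimal vanishing sum. After dividing by an exponential, we may also assume $\beta_{l1}=(1,\dots,1)$. Put
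$$H=\{z\in\mathbb Z^m\mid\beta_{lk}^z=1\text{ for all }l,k\}.$$

If $H=0$, discard the equations that have one term, which does not change $H$. Theorem 1(ii), with the remark following it, gives the bound.

Suppose $H\ne0$. Since $G$ is torsion-free, there is a surjective homomorphism $\pi:\mathbb Z^m\to\mathbb Z^{m'}$ with kernel $H$ and $m'<m$. Put $u=\pi(t)$, and write $u_j=\sum_ln_{jl}t_l$. Then $\beta_{lk}^t=\gamma_{lk}^u$ for suitable $\gamma_{lk}\in G^{m'}$. In particular, $R_l(Z,t)$ depends on $t$ only through $u$.

Fix the degrees $d_l\ge1$ of the polynomials $R_l(Z,t)$, for which there are boundedly many choices. Let $a_l$ be the leading coefficient and $\rho_{l1},\dots,\rho_{ld_l}$ the roots. Form
$$R'_j(Z,u)=(a_1\cdots a_m)^{d_1\cdots d_m}\prod_{i_1,\dots,i_m}\Bigl(Z-\sum_ln_{jl}\rho_{li_l}\Bigr).$$
This polynomial is nonzero and has the root $u_j$. The product is symmetric in each group of roots and has degree at most $d_1\cdots d_m$ in each root. By the theorem on symmetric polynomials, $R'_j$ is a fixed polynomial of bounded degree in $Z$ and the coefficients of the $R_l(Z,t)$. The numbers $n_{jl}$ affect only its coefficients.

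Hence the $R'_j$ have the form required by the lemma, with a bounded value of $N$, and they pin $u$. By induction there are boundedly many $u$. Each of them determines the nonzero polynomials $R_l(Z,t)$, and so leaves at most $N^m$ possibilities for $t$. □

A finitely generated torsion-free group $G\subseteq\mathbb C^\times$ is free abelian. So it has a *logarithm*, by which we mean a homomorphism $\ell:G\to\mathbb C$ with $\exp\ell(\alpha)=\alpha$. Given $\ell$, we put $\alpha^t=\exp\sum_lt_l\ell(\alpha_l)$ for $\alpha\in G^m$ and $t\in\mathbb C^m$.

**Theorem 3.** Let $K$ be a number field of degree at most $d$, and let $G\subseteq K^\times$ be a finitely generated torsion-free group with a logarithm $\ell$. Let $F_1,\dots,F_N$ be sums of at most $N$ terms $P(t)\alpha^t$, where $\alpha\in G^m$ and $P$ is a complex polynomial of degree at most $N$. Then the number of points of $\mathbb Z^m$ that are isolated points of
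$$\{t\in\mathbb C^m\mid F_1(t)=\dots=F_N(t)=0\}$$
is bounded in terms of $m,N,d$.

*Proof.* Let $e(t)=(\alpha_1^t,\dots,\alpha_q^t)$ list the $q\le N^2$ exponentials that occur, and put $T=(\mathbb C^\times)^q$. For an algebraic set $Y\subseteq\mathbb C^m\times T$, let $S(Y)$ be the set of integer points isolated in
$$\{t\in\mathbb C^m\mid(t,e(t))\in Y\}.$$
The system defines such a $Y$ of bounded degree, where degrees refer to closures in affine space. We bound $|S(Y)|$ in terms of $m,q,d$ and $\deg Y$, by induction on $\dim Y$. All degrees below are controlled by Theorem 1(iii).

We may assume that $Y$ is irreducible of positive dimension and that $S=S(Y)$ is nonempty. An isolated point stays isolated in any smaller set containing it. So induction bounds the number of $t\in S$ for which $(t,e(t))$ lies in a given proper algebraic subset of $Y$ of bounded degree.

*Step 1.* Let $W$ be the closure of the projection of $Y$ to $T$. It is defined by boundedly many polynomials of bounded degree. Apply Lemma 4(1) to the monomials of each of them, evaluated on $e(\mathbb Z^m)$, and intersect the resulting sets. This covers $e(S)$ by boundedly many sets $U\subseteq W$, each defined by binomial equations of bounded degree.

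If no $U$ equals $W$, every $Y\cap(\mathbb C^m\times U)$ is a proper subset of $Y$, and we are done. So we may assume that $W$ is defined by equations $y^\chi=c_\chi$ with $\chi\in\mathbb Z^q$. It is then a coset of an algebraic subgroup, and hence a complex manifold.

*Step 2.* Let $A$ be the complex affine span of $S$. For each of these $\chi$ we have $e(t)^\chi=\exp L_\chi(t)$, where $L_\chi$ is the linear form given by $L_\chi(z)=\ell(e(z)^\chi)$ on $\mathbb Z^m$. For $t,t'\in S$,
$$L_\chi(t-t')=\ell(1)=0 .$$
Thus $L_\chi$ is constant on $A$, and $e(A)\subseteq W$. If $Y\not\subseteq A\times T$, apply induction to their intersection. So we may assume $Y\subseteq A\times W$.

*Step 3.* In the manifold $A\times W$, the graph of $e|_A$ is locally defined by $\dim W$ holomorphic equations. Its intersection with $Y$ therefore has dimension at least $\dim Y-\dim W$ at each of its points. Since $S$ is nonempty, $\dim Y=\dim W$.

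Consequently the closure of the image of $Y$ under $(t,y)\mapsto(t_l,y)$ is a proper subset of $\mathbb C\times W$. Some polynomial $R_l(Z,y)$ of bounded degree vanishes on this image but not on all of $\mathbb C\times W$. The points of $Y$ at which $R_l(Z,y)$ is the zero polynomial in $Z$ form a proper algebraic subset of bounded degree, so induction covers them. Every remaining $t\in S$ is pinned by the $R_l(Z,e(t))$, and Lemma 5 applies. □

**Corollary 1.** Let $D\subseteq\mathbb Z$, and let $f\in\mathcal E(h,N)$ have all its bases in a number field of degree at most $d$. Then either $f$ vanishes on $D$, or its number of zeros in $D$ is bounded in terms of $h,N,d$.

*Proof.* Choose a logarithm on the group generated by the bases. Introduce an unknown for $x$, and one unknown with its defining equation for each inner function of $f$. The complex solutions of these equations form the graph of an entire map of $x$. For $x\in D$, this map gives the integer values of the inner functions. In the same way, $f$ extends to an entire function $\tilde f$.

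If $\tilde f=0$, then $f$ vanishes on $D$. Otherwise the zeros of $\tilde f$ are isolated. Each zero in $D$ then gives an isolated integer solution of the system obtained by adding the equation $f=0$. Apply Theorem 3. □

The next theorem permits negative coefficients. A *nested recurrence of size $s$* is the last member of a sequence of functions $f_0(x)=x,f_1,\dots,f_s$ from $\mathbb N$ to $\mathbb Z$ in which each $f_j$ with $j\ge1$ is one of the following:

- an integer constant;
- the sum, difference or product of two earlier members;
- $u(f_i(x))$, where $i<j$, $f_i$ is nonnegative, and $u$ is an integer sequence satisfying a monic integer linear recurrence of order at most $s$.

**Theorem 4.** From $s$ one can compute $M$ and $B$ such that the zero set of every nested recurrence of size $s$ differs in at most $B$ points from a union of residue classes modulo $M$.

*Proof.* We prove the following by induction on $j$. For each $w\ge1$ there are $M,N$ computable from $s,j,w$, and a set $X$ of bounded size, such that on every residue class modulo $M$ with $X$ removed, the functions $f_0,\dots,f_j$ are constant modulo $w$ and belong to $\mathcal E(j,N)$ over $G_2$. All bases will lie in the field generated by the characteristic roots, which has degree at most $(s!)^s$.

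Only the case $f_j=u(f_i)$ needs an argument. The value $u(y)$ is an integer linear combination of the entries of $A^y$, where $A$ is the companion matrix. So $u(y)$ modulo $w$ depends only on the $\sim_{w'}$-class of $y$, where $w'=w\cdot w(s)\cdot(w^{s^2})!$.

Use the induction hypothesis with $w'$. On each residue class, apply Corollary 1 to $f_i-a$ for $0\le a<w'$. Either $f_i$ is constant there, or $f_i\ge w'$ outside a set of bounded size, which we add to $X$. In both cases $f_i$ stays in one $\sim_{w'}$-class. Hence $f_j$ is constant modulo $w$, and Lemma 3(1) gives its required form.

Finally, take $j=s$ and $w=1$, and apply Corollary 1 to $f_s$ on each residue class. □

## 5. Refutable Inference of Functions Computed by Affine Loop Programs

**Lemma 6.** The length of a chain in $\{f-g\mid f,g\in\mathcal F\mathit{Aff}(s)|_n\}$ is bounded in terms of $s,n$.

*Proof.* Take $M$ from Lemma 3(2). A chain of length $L$ has a subchain of length at least $L/(2M)^n$ whose points lie in one $M$-cell. On that cell all the differences belong to $\mathcal E(s,N)$ over $G_2$, with $N$ bounded. Apply Theorem 2. □

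The following machine is effective by Lemma 2(2).

```
procedure RIIM_Aff(s);
input:  an infinite sequence of facts of one arity n;
output: programs in Aff(s), or "refute";
begin
  EX := {};
  P := an n-ary program for the zero function;  output P;
  for each fact in the sequence do begin
    add the fact to EX;
    if P does not explain the fact then
      if some Q in Aff(s) explains EX
        then begin P := Q; output P end
        else output "refute" and stop
  end
end
```

**Theorem 5.** There are computable functions $B(s,n)$ and $M(s)$ with the following properties. Let $s,n\ge1$, $C=\mathcal F\mathit{Aff}(s)|_n$, $B=B(s,n)$ and $M=M(s)$.

(1) Every finite or infinite set of $n$-ary facts has a basis for $C$ with at most $B$ elements.

(2) `RIIM_Aff`$(s)$ refutably infers $C$ from arbitrary observations and abandons at most $B$ hypotheses.

(3) Two functions in $C$ that agree on $\{0,\dots,B-1\}^n$ are equal.

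(4) Let $n=1$ and $M\le a<2M$. Two functions in $C$ that agree at more than $B$ points of $a+M\mathbb N$ agree on all of it.

(5) Each $\mathcal F\mathit{Aff}(s)$ is refutably and finitely inferable, and these classes form a rich series slicing $\mathcal F\mathit{Aff}$.

*Proof.* By Lemma 6, choose $B$ so that the differences of functions in $\mathcal F\mathit{Aff}(s+1)|_n$ have no chain of length $B$.

(1) This is Lemma 1(2).

(2) Each abandoned hypothesis explains all facts before the one that contradicts it. By Lemma 1(1), at most $B$ hypotheses are abandoned. So the machine either refutes or keeps a last hypothesis, which then explains every fact. It refutes only when no member of $C$ explains the facts already read.

(3) Suppose $\varphi=f-g$ is not identically zero. Choose a componentwise minimal point $a$ with $\varphi(a)\neq0$. Let $e_l$ be the $l$-th unit vector. For $0\le j\le a_l$, put
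$$x_j=a-(a_l-j)e_l,\qquad\varphi_j(x)=\varphi\bigl(x+(a_l-j)e_l\bigr).$$
A translation of the input costs one statement, so $\varphi_j$ is a difference of functions in $\mathcal F\mathit{Aff}(s+1)$. The value $\varphi_j(x_i)=\varphi(a-(j-i)e_l)$ is zero for $i<j$ and nonzero for $i=j$. This is a chain of length $a_l+1$. Hence $a_l<B$ for every $l$.

(4) Take $M$ from Lemma 3(2) with $n=1$. The progression is an $M$-cell. Apply Corollary 1 to the difference of the two functions, and enlarge $B$ if necessary.

(5) For finite inference, wait until the facts on the cube in (3) have appeared. Search for a program explaining them, and refute if there is none. Otherwise output that program, and refute if any fact contradicts it. This is correct by (3).

The union contains $\mathcal F\mathit{Loop}(1)$, and hence the characteristic functions of all finite subsets of $\mathbb N$. No class containing these is refutably inferable [Miy95, Lemma 1 and Theorem 2].

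It remains to check that the series is rich. The first class contains all constant functions. Let $\exp_s$ be the $s$-fold iterate of $y\mapsto2^y$. If all variables are at most $y\ge1$, one statement leaves them at most $2^{cy}$, where $c$ depends on the program. By induction, each $f\in\mathcal F\mathit{Aff}(s)$ satisfies $f(x,0,\dots,0)\le\exp_s(c'x)$ for some $c'$ and all $x\ge1$.

On the other hand, $s+1$ copies of the statement $\mathtt{LOOP}\ X_1\ \ X_1:=aX_1\ \ \mathtt{END}$, with $a\ge2$, compute a function that is at least $\exp_{s+1}(x_1)$ for $x_1\ge1$. Different values of $a$ give different functions. □

The bound also applies to random observations, in the spirit of refutably PAC learning [MS94]. We use the standard testing argument of [Ang88].

**Corollary 2.** Let $n$-ary facts be drawn independently from any distribution, let $0<\varepsilon,\delta<1$, and put $B=B(s,n)$. Using at most
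$$(B+1)\left\lceil\varepsilon^{-1}\ln\frac{B+1}{\delta}\right\rceil$$
facts, a machine either outputs a program in $\mathit{Aff}(s)$ or correctly reports that none explains the sample. The probability that it outputs a program with error greater than $\varepsilon$ is at most $\delta$.

*Proof.* Run `RIIM_Aff`$(s)$ until it refutes or a hypothesis survives $k=\lceil\varepsilon^{-1}\ln((B+1)/\delta)\rceil$ fresh facts. At most $B+1$ hypotheses are tried. One with error greater than $\varepsilon$ survives with probability at most $(1-\varepsilon)^k\le\delta/(B+1)$. □

Some restriction on the programs is necessary.

**Proposition 1.** (1) Suppose that a class contains, for all $c\ge1$, the characteristic function of "$x=c$", or for all $c\geq 1$ that of "$c$ divides $x+1$". Then the graph of the zero function has no finite basis for this class.

(2) There is one program in $\mathit{Loop}(2)$, with inputs $x$ and $c$, such that no class containing all the unary functions obtained by fixing $c$ is refutably inferable.

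*Proof.* (1) For large $c$, the function explains any given finite part of that graph. It never explains the whole graph.

(2) The $x$-th binary digit of $c$ is an elementary function of $(x,c)$, so it belongs to $\mathcal F\mathit{Loop}(2)$ [MR67]. Varying $c$ gives the characteristic functions of all finite sets. □

## 6. Concluding Remarks

For affine loop programs, the number of facts needed to witness a refutation depends only on the size and arity of the programs. It does not depend on the constants or on where the observations were made. This extends Miyahara's approach from piecewise linear functions and complete presentations to nested recurrences and arbitrary exact observations.

Our bounds are computable but far too large for practical use, and we have not determined their true order. Our proofs also require the matrix repeated by a loop to be independent of the input. We leave open whether Theorem 5(1) remains true when its entries may be computed from the input, as in a loop for $x^y$.

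## References

[Ang88] Angluin, D., Queries and concept learning, Machine Learning, vol. 2, pp. 319–342, 1988.

[ESS02] Evertse, J.-H., Schlickewei, H. P., Schmidt, W. M., Linear equations in variables which lie in a multiplicative group, Annals of Mathematics, vol. 155, pp. 807–836, 2002.

[GKNS21] Guingona, V., Kolesnikov, A., Nierwinski, J., Soucy, R., Littlestone and VC-dimension of families of zero sets, arXiv:2109.04805, 2021.

[Hei83] Heintz, J., Definability and fast quantifier elimination in algebraically closed fields, Theoretical Computer Science, vol. 24, pp. 239–277, 1983.

[Kho91] Khovanskii, A. G., Fewnomials, American Mathematical Society, 1991.

[Lau89] Laurent, M., Équations exponentielles-polynômes et suites récurrentes linéaires II, Journal of Number Theory, vol. 31, pp. 24–53, 1989.

[LW94] Lange, S., Watson, P., Machine discovery in the presence of incomplete or ambiguous data, Proc. ALT'94, LNAI 872, pp. 438–452, 1994.

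[MA95] Mukouchi, Y., Arikawa, S., Towards a mathematical theory of machine discovery from facts, Theoretical Computer Science, vol. 137, pp. 53–84, 1995.

[Miy95] Miyahara, T., Refutable inference of functions computed by loop programs, RIFIS Technical Report 112, Kyushu University, 1995.

[MR67] Meyer, A. R., Ritchie, D. M., The complexity of loop programs, Proc. 22nd ACM National Conference, pp. 465–469, 1967.

[MS94] Matsumoto, S., Shinohara, A., Refutably probably approximately correct learning, Proc. ALT'94, LNAI 872, pp. 469–483, 1994.

[MZ20] Martin-Pizarro, A., Ziegler, M., Equational theories of fields, Journal of Symbolic Logic, vol. 85, pp. 828–851, 2020.

[PS84] Pillay, A., Srour, G., Closed sets and chain conditions in stable theories, Journal of Symbolic Logic, vol. 49, pp. 1350–1362, 1984.

[RV13] Russo, D., Van Roy, B., Eluder dimension and the sample complexity of optimistic exploration, Advances in Neural Information Processing Systems 26, 2013.

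[Sch96] Schlickewei, H. P., Multiplicities of recurrence sequences, Acta Mathematica, vol. 176, pp. 171–243, 1996.

[Sch99] Schmidt, W. M., The zero multiplicity of linear recurrence sequences, Acta Mathematica, vol. 182, pp. 243–282, 1999.

[SS00] Schlickewei, H. P., Schmidt, W. M., The number of solutions of polynomial-exponential equations, Compositio Mathematica, vol. 120, pp. 193–225, 2000.

[Tsi70] Tsichritzis, D., The equivalence problem of simple programs, Journal of the ACM, vol. 17, pp. 729–738, 1970.
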